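# Reward and punishment in a drought: An exact resilience criterion for settled populations of reactive strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which state-dependent incentives let a cooperating population bring a common resource through a temporary shortage. The population is infinite, contains all reactive strategies with a fixed error rate, and follows replicator dynamics without mutation. It plays a donation game when the resource is replete and an arbitrary symmetric $2\times2$ game when it is depleted. Suppose that it has spent a long time $t_0$ settling on generous tit-for-tat. A drought then holds the resource below capacity for a time between $t_0^{1/3}$ and a small multiple of $\sqrt{t_0}$.

We prove that, borderline cases aside, two explicit linear inequalities on the depleted game decide the response. If both hold, the population and the resource recover fully. If either is reversed, defection breaks out, however mild the drought. If the depleted game is in addition a Prisoner's Dilemma with $R-S\le2(T-P)$, the resource is then lost permanently. For a resource-independent benefit $b$ and cost $c$, and in the limit of rare errors, the inequalities say that the ratio of reward to punishment lies between $b/c$ and $(b/c)^2$. The upper bound is set by a hidden rival, a rare strategy that selection keeps on the verge of invading.

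---

**An institution that governs a shared resource can reward restraint or punish overuse when the resource becomes scarce. Its intervention also changes how the users treat one another, and that change can outlast the emergency. We study this effect in a population that contains every simple rule for responding to a partner's last move. Over time such a population becomes as forgiving as it can afford to be, and it keeps a small minority that is ready to exploit any further leniency. Punishment alone can make the majority too forgiving, while reward alone can benefit the minority. In this model we calculate which mixtures avoid both effects.**

## I. Introduction

Models of the tragedy of the commons (ToC) [1] often couple a game to a resource. Behaviour changes the resource, and the resource changes the payoffs [2,3]. Institutional rewards and punishments enter as modifications of the game played under scarcity [4,5]. Most of this literature concerns one-shot interactions. Repeated interactions with discrete environmental states were studied in Ref. [6].

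Mandal, Chakraborty, Madhok and Chakraborty [7] coupled a continuous resource to the adaptive dynamics of reactive strategies. Their aim was to delimit the separate and combined effects of reward and punishment when players reciprocate. Their population is monomorphic, and they close by asking about diversification under resource feedback. We take up their question about incentives for populations that are diverse from the outset.

Diverse populations of reactive strategies were simulated by Nowak and Sigmund [8], who observed the rise of generous tit-for-tat (GTFT), a strategy identified earlier by Molander [9]. Rigorous results exist for three strategies, including constants of motion [10–12], and for finitely many zero-determinant strategies [13]. Reciprocal cooperation is known to be vulnerable to mutants and drift [14–16]. Reward and punishment are known to complement each other in public goods games [17,18]. These results do not say which incentives preserve an established reciprocal population when its resource is disturbed.

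We answer this question for the droughts described in the abstract. The main difficulty is that every strategy earns the same payoff against GTFT. The response to a disturbance therefore depends on the rare strategies left over from the population's history. We prove that, to leading order, these form a universal profile, from which the response can be computed.

Section II gives the model and Sec. III the general theorems. Section IV applies them to reward and punishment, and Sec. V discusses their scope. The proofs are in the appendices.

## II. The Model

A reactive strategy $z=(p,q)$ cooperates with probability $p$ after the partner's cooperation and with probability $q$ after the partner's defection. Errors confine it to $\Omega=[\eta,1-\eta]^2$, where $0<\eta<1/2$. We call the corners $(\eta,\eta)$, $(1-\eta,1-\eta)$ and $(1-\eta,\eta)$ ALLD, ALLC and TFT. Put
$$
r=p-q,\qquad x=\frac{q}{1-r},\qquad v=\frac{1+r}{1-r}.
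$$
Thus $x$ is the cooperation level of $z$ against itself, and $v$ measures its responsiveness. Primes refer to a second strategy $z'$.

At resource level $n\in[0,1]$ the payoff matrix is
$$
\begin{pmatrix}R&S\\T&P\end{pmatrix}
=(1-n)\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix}
+n\begin{pmatrix}b-c&-c\\b&0\end{pmatrix},
\qquad 0<c<(1-2\eta)b. \tag{1}
$$
The depleted game is arbitrary. With $\kappa=R-S-T+P$, the long-run payoff of $z$ against $z'$ is [19]
$$
A_n(z,z')=P+(S-P)C+(T-P)C'+\kappa CC',\qquad
C=\frac{q+rq'}{1-rr'},\quad C'=\frac{q'+r'q}{1-rr'}. \tag{2}
$$

The population is a probability measure $\mu_t$ on $\Omega$, and $\langle\cdot\rangle_t$ denotes an average over it. Throughout, $\mu_0$ has a density bounded between two positive constants. Convergence of measures is weak convergence. The population follows the replicator equation [20], and the resource follows the cooperation-driven law of Refs. [2,7]:
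$$
\partial_t\mu_t=\big[A_n(z,\mu_t)-A_n(\mu_t,\mu_t)\big]\mu_t,\qquad
\dot n=\epsilon\,n(1-n)\big[(1+\theta)\bar C_t-1\big]. \tag{3}
$$
Here $\epsilon,\theta>0$, and $\bar C_t$ is the mean of $C$ over pairs drawn from $\mu_t$.

GTFT is the strategy $G=(1-\eta,\,1-\eta-c/b)$. Its coordinates are
$$
v_G=\lambda\equiv\frac{b+c}{b-c},\qquad x_G=1-\frac{\eta(1+\lambda)}2>\frac12 .
$$
We assume $\eta<1/(1+\theta)<x_G$, so that GTFT sustains the resource and ALLD degrades it. This always holds for $\theta=1$.

**Droughts.** The resource stays at its fixed point $n=1$ until time $t_0$. It is then held at a level $\nu\in(0,1)$ for a time $D$. After that it follows Eq. (3), starting from $\nu$. The population evolves throughout.

Define the antisymmetric kernel
$$
k(z,z')=\frac{x-x'}{v+v'}.
$$
Substitution gives $C=x'+(v'+1)k$ and $C'=x'+(v'-1)k$. Hence the invasion fitness $I_n(z,z')=A_n(z,z')-A_n(z',z')$ equals
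$$
I_n(z,z')=\big[(T+S-2P+2\kappa x')v'-(T-S)\big]k+\kappa(v'^2-1)k^2. \tag{4}
$$
In the replete state this becomes
$$
I_1(z,z')=(b-c)(v'-\lambda)\,k(z,z'). \tag{5}
$$
A closely related factorization underlies Akin's analysis [13]. In particular $I_1(\cdot,G)=0$, so GTFT is an equalizer [21].

## III. Stability Analysis

### A. The settled population and its hidden rival

The function
$$
F(v)=\sqrt{\eta(1-\eta)}\,(\lambda^2-v^2)-2\sqrt{\lambda v}\,\big[(1-\eta)(1+v)-\eta(1+\lambda)\big] \tag{6}
$$
is strictly decreasing on $[\eta/(1-\eta),1]$. Let $v_H$ be the point of this interval that minimizes $|F|$. The *hidden rival* $H$ is the strategy with $p=\eta$ and $v=v_H$. It depends only on $\eta$ and $c/b$.

As $\eta\to0$, Eq. (6) gives $v_H\to0$. Thus $H$ tends to $(0,1)$, the strategy that does the opposite of its partner's last move.

Write $m_t=\mu_t\{p\le1/2\}$ for the share of players who usually answer cooperation with defection, and put
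$$
\Gamma_t=\int_0^t\langle(v-\lambda)^2\rangle_{t'}\,dt'.
$$
The symbol $\tilde O$ denotes a bound up to powers of $\log t$.

**Theorem 1.** *Suppose that there is no drought. Then $\mu_t\to\delta_G$ if and only if*
$$
\langle v\rangle_0>\lambda. \tag{7}
$$
*In that case the following hold.*

*(a) $\Gamma_t$ is at least of order $\sqrt t$ and at most $\tilde O(\sqrt t)$. The integral $\int_0^tm_{t'}\,dt'$ has the same order as $\Gamma_t$.*

*(b) The function $\Gamma_t^{-1}\log(d\mu_t/d\mu_0)$ converges in $C^2(\Omega)$ to a limit $\ell_*$ that does not depend on $\mu_0$. This limit vanishes at $G$ and $H$ and is negative elsewhere.*

*(c) At $H$ we have $\log(d\mu_t/d\mu_0)\ge-\tilde O(t^{1/4})$.*

We call a population satisfying (7) *settling*. For the uniform distribution and $\eta\to0$, one has $\langle v\rangle_0\to4\ln2-1$. It is therefore settling for small errors whenever $b/c\ge3.6$.

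### B. Response to a drought

Define two linear functions of the depleted payoff matrix:
$$
\chi_1=\partial_qA_0(z,G)\big|_{z=G},\qquad \chi_2=A_0(H,G)-A_0(G,G). \tag{8}
$$
The first is the selection for generosity that scarcity produces. The second is the advantage that scarcity gives the hidden rival. Our main result says that their signs decide the response.

**Theorem 2.** *Fix a settling population, the parameters of Sec. II, and any drought level $\nu\in(0,1)$.*

*(a) (Recovery.) Suppose that $\chi_1<0$ and $\chi_2<0$. For each $\gamma>0$ there is $s>0$ such that, for all large $t_0$ and all $0\le D\le s\sqrt{t_0}$,*
$$
m_t\le\gamma\ \text{ for all }t\ge t_0,\qquad \mu_t\to\delta_G,\qquad n(t)\to1 .
$$

*(b) (Outbreak.) Suppose that $\chi_1>0$ or $\chi_2>0$. There are $\gamma,s>0$ such that, for all large $t_0$ and all $t_0^{1/3}\le D\le s\sqrt{t_0}$, we have $m_t\ge\gamma$ at some time $t>t_0$.*

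*(c) (Complete ToC.) Suppose in (b) that also*
$$
T_0>R_0>P_0>S_0,\qquad R_0-S_0\le2(T_0-P_0). \tag{9}
$$
*Then $s$ can be chosen so that, for all large $t_0$, each of these droughts leads to*
$$
\mu_t\to\delta_{\rm ALLD},\qquad n(t)\to0 .
$$

The proof distinguishes two kinds of failure. If $\chi_2>0$, the rival invades during the drought. If $\chi_2<0<\chi_1$, the population cooperates throughout the drought and the resource nearly returns to capacity. By then the population has become slightly too generous, and the outbreak follows later.

### C. Comparison between monomorphic and polymorphic dynamics

In the adaptive dynamics of Ref. [7], some populations near TFT sustain the resource for every choice of incentives. Interior trajectories there keep their distance from the point $(1,0)$.

A diverse settling population instead moves to $G$, where defection is only just deterred. The local selection gradient at $G$ detects $\chi_1$. It does not detect $\chi_2$, which concerns a distant strategy singled out by the population's history.

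## IV. An Application: Donation Game with Emergency Incentives

### A. Implementation of reward and punishment

As in Ref. [7], a cooperator who meets a defector receives a reward, and a defector who meets a cooperator is punished. We let these amounts be $\rho^+\ge0$ and $\rho^-\ge0$ in the depleted state and zero in the replete state. The benefit in the depleted state is $b_0\in(c,b]$. Thus
$$
(R_0,S_0,T_0,P_0)=(b_0-c,\ \rho^+-c,\ b_0-\rho^-,\ 0).
$$
Put $K=k(G,H)>0$ and
$$
\rho_*=\frac{c\,(b-b_0)}{b-c},\qquad \Lambda_+=\lambda(2x_G-1),\qquad \Lambda_-=\Lambda_+-(\lambda^2-1)K .
$$

The depleted game is $(b_0-c)/(b-c)$ times the replete game, plus the game $(0,\rho^+-\rho_*,\rho_*-\rho^-,0)$. With $k=k(z,G)$, Eq. (4) therefore gives
$$
I_0(z,G)=k\Big[\rho^++\rho^--2\rho_*-(\rho^+-\rho^-)\big(\Lambda_++(\lambda^2-1)k\big)\Big].
$$
Now $k$ vanishes at $G$, has positive derivative in $q$, and equals $-K$ at $H$. Hence $\chi_1$ and $\chi_2$ are both negative exactly in the wedge
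$$
\Lambda_-(\rho^+-\rho^-)<\rho^++\rho^--2\rho_*<\Lambda_+(\rho^+-\rho^-). \tag{10}
$$
Outside the closure of this wedge, at least one of them is positive.

As $\eta\to0$, we have $\Lambda_+\to\lambda$ and $K\to1/(2\lambda)$. Condition (10) then becomes
$$
\boxed{\ \frac bc\,(\rho^--\rho_*)<\rho^+-\rho_*<\frac{b^2}{c^2}\,(\rho^--\rho_*)\ } \tag{11}
$$
If the benefit does not depend on the resource, then $\rho_*=0$.

Both bounds have a direct reading. An isolated defection against GTFT is punished once. With probability $c/b$ it provokes a retaliation, for which the player is then rewarded. This gives the lower bound. The strategy $(0,1)$ is exploited by GTFT $(c/b)^2$ times as often as it exploits GTFT, which gives the upper bound.

### B. Results

The following statements refer to the populations and droughts of Theorem 2.

(i) Incentives inside the wedge give full recovery. Incentives outside its closure give an outbreak. The wedge does not depend on the initial population, the drought level, or the parameters $\epsilon$ and $\theta$.

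(ii) The outbreak ends in complete ToC if $\rho^\pm<c$ and $2\rho^-\le b_0+\rho^+$, since this is condition (9). When $b_0\ge2c$, it covers all incentives smaller than the cost.

(iii) Every policy with $\rho^-\ge\rho^+$, except the apex $(\rho_*,\rho_*)$, lies outside the closed wedge. This includes punishment alone. When $b_0<b$, it also includes doing nothing.

(iv) For small errors $\Lambda_->1$, so reward alone also lies outside the closed wedge, however large it is.

(v) Only the direction of the policy from the apex matters. For example, take $b=b_0=4$, $c=1$ and the uniform population. With incentives below the cost and sufficiently small errors, the commons recovers if $4<\rho^+/\rho^-<16$. It is lost if the ratio is below $4$ or above $16$.

## V. Discussion and Conclusions

In this model reward and punishment have distinct functions. Punishment restrains the hidden rival, but it also favours generosity beyond the level that remains safe after the institution withdraws. This is an evolutionary counterpart of crowding out by incentives [22]. Reward reverses that tendency, but it also pays the rival. Equation (10) describes the policies that keep both effects in check.

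The population here is infinite and has no mutation. The errors are positive, and Eq. (11) is the limit of the criterion as they vanish. The replete game is a donation game, although equal permanent reward and punishment can be absorbed into $b$ and $c$.

We have not treated the boundary of the wedge, droughts longer than $s\sqrt{t_0}$, or very short droughts outside the wedge. When (9) fails, we prove that an outbreak occurs but do not determine what follows it. Unequal permanent incentives are a natural next case, because they break the conservation law used below.

## Appendix A: Shape of the accumulated payoff

We rescale payoffs and time so that $b-c=1$. Constants implied by $O$, $\lesssim$ and $\asymp$ may depend on the fixed data, but not on $t$, $t_0$ or $D$.

Put $d=v-\lambda$ and $u=1/(v+\lambda)$. The function $u$ is a smooth coordinate on every horizontal segment of $\Omega$ (fixed $q$) and on every vertical segment (fixed $p$). The two vertical edges are
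$$
\begin{aligned}
E_+&=\{p=1-\eta\}:& x&=1-\tfrac{\eta}2(1+v)\ge\tfrac12,& v&\ge1,\\
E_-&=\{p=\eta\}:& x&=1-\tfrac{1-\eta}2(1+v)\le\tfrac12,& v&\le1 .
\end{aligned}
$$
Since $\partial_pC=C'/(1-rr')$ and $\partial_qC=(1-C')/(1-rr')$, both partial derivatives of $k(\cdot,z')$ are positive.

As usual for replicator dynamics [23], we work with the accumulated payoff:
$$
L_t(z)=\int_0^tI_{n(t')}(z,\mu_{t'})\,dt',\qquad Z_t=\int e^{L_t}d\mu_0,\qquad \mu_t=Z_t^{-1}e^{L_t}\mu_0 .
$$
The equation for $(L,n)$ has a bounded Lipschitz right-hand side on $C(\Omega)\times[0,1]$, so solutions are unique and global. Define
$$
X_t[\phi]=\int_0^t\langle d\,\phi\rangle_{t'}\,dt',\qquad \tau_t=X_t[1],\qquad w_t=\int_0^t(1-n)\,dt',\qquad M_t=\max L_t .
$$
Then $\Gamma_t=X_t[d]$, and Eq. (5) gives
$$
L_t(z)=X_t[k(z,\cdot)]+O(w_t)\quad\text{in }C^3(\Omega). \tag{A1}
$$

**Lemma 1.** *The quantity $J_t=Z_t\langle d\rangle_t$ satisfies*
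$$
\dot J_t=(1-n)\,Z_t\,\big\langle d\;I_0(\cdot,\mu_t)\big\rangle_t. \tag{A2}
$$
*Moreover,*
$$
\frac{d}{dt}\log Z_t=-\frac12\iint(v-v')\,k(z,z')\,\mu_t(dz)\mu_t(dz')+O(1-n). \tag{A3}
$$

*Proof.* The derivatives of $J_t$ and $Z_t$ are $Z_t$ times the averages of $d(z)I_n(z,z')$ and $I_n(z,z')$ over pairs. The function $d(z)I_1(z,z')=d(z)d(z')k(z,z')$ is antisymmetric, which gives (A2). Symmetrizing $I_1$ gives (A3). ∎

Call a solution *regular* up to time $t$ if $w_{t'}\le\gamma_0\Gamma_{t'}$ for all $t'\le t$. Here $\gamma_0>0$ is a small constant, fixed by the next lemma. Let $h(z)$ be the distance from $z$ to $E_-\cup E_+$.

For $\phi\in C^2(\Omega)$, define $\hat\phi=(\phi-\phi(G))/d$ on $E_-\cup E_+$. At $G$ this means the derivative $\phi'(G)$ with respect to $v$ along $E_+$. Extend $\hat\phi$ to $\Omega$ affinely in $p$.

**Lemma 2.** *If $\gamma_0$ is small enough, a solution that is regular up to time $t\ge2$ has the following properties.*

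*(a) We have $\partial_u^2L_t\asymp\Gamma_t$ on horizontal segments and $-\partial_u^2L_t\asymp\Gamma_t$ on vertical segments. In particular, $L_t$ has a unique maximizer $z_t^\pm$ on $E_\pm$.*

*(b) We have $\langle d^2\rangle_t\gtrsim1/\Gamma_t$ and $\Gamma_t\gtrsim\sqrt t$.*

*(c) Let $\Delta_t(z)$ be the distance from $z$ to $\{z_t^-,z_t^+\}$. Then $M_t-L_t\gtrsim\Gamma_t(h+\Delta_t^2)$. Every moment of $M_t-L_t$ under $\mu_t$ is $\tilde O(1)$, and $\log Z_t=M_t-O(\log t)$.*

*(d) As $t\to\infty$, uniformly over regular solutions and over $\phi$ bounded in $C^2$,*
$$
\langle d\,\phi\rangle_t=\phi(G)\langle d\rangle_t+\langle d^2\hat\phi\rangle_t+o(\langle d^2\rangle_t).
$$

*(e) If $\tau_t\le\gamma_0\Gamma_t$, then $\langle\min(p,q)-\eta\rangle_t=\tilde O(1/\Gamma_t)$.*

*Proof.* (a) On horizontal and vertical segments, respectively,
$$
k=\frac q2-\frac{(1+v')\,[qp'+(1-q)q']}{2(v+v')},\qquad
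k=-\frac{1-p}2+\frac{(1+v')\,[1-pp'-(1-p)q']}{2(v+v')}.
$$
Both brackets lie in $[\eta,1-\eta]$. With $d'=d(z')$, the function $1/(v+v')=u/(1+ud')$ has second derivative $-2d'/(1+ud')^3$ in $u$.

So $\partial_u^2k$ equals $d'$ on horizontal segments, and $-d'$ on vertical ones, times a factor bounded between positive constants. Insert this into (A1).

(b) The line $d=0$ is $p-q=c/b$, and it passes through no corner of $\Omega$. Near it, at least one of $p,q$ is bounded away from both ends of its range.

Let $\sigma$ be a small constant times $(1+\Gamma_t)^{-1/2}$, and consider the strip $\mathcal S=\{|u-u(G)|<\sigma/2\}$. Split it into two parts, according to which coordinate is free. Varying that coordinate, move $z\in\mathcal S$ to the two points $z_1,z_2\notin\mathcal S$ at which $u$ is changed by $\pm\sigma$. The bound $|\partial_u^2L_t|\lesssim\Gamma_t$ gives
$$
e^{L_t(z)}\lesssim e^{L_t(z_1)}+e^{L_t(z_2)}.
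$$
The shifts distort $\mu_0$ by bounded factors. Hence $\mu_t(\mathcal S)\lesssim\mu_t(\Omega\setminus\mathcal S)$, and $\dot\Gamma_t\gtrsim1/(1+\Gamma_t)$. The same argument applies at all earlier times, and integration gives (b).

(c) Let $\vartheta\in[0,1]$ be the position of $z$ along its horizontal segment, measured affinely in $u$ from $E_-$. Horizontal convexity, followed by vertical concavity, gives
$$
M_t-L_t(z)\gtrsim\Gamma_t\big[\vartheta(1-\vartheta)+(1-\vartheta)(q-q_t^-)^2+\vartheta(q-q_t^+)^2\big].
$$
This proves the first claim. Since $L_t$ has Lipschitz constant $O(t)$, we have $t^{-2}e^{M_t}\lesssim Z_t\le e^{M_t}$. Thus $\mu_t\{M_t-L_t>y\}\lesssim t^2e^{-y}$, which proves the rest.

(d) The function $\phi-\phi(G)-d\hat\phi$ is Lipschitz and vanishes on $E_\pm$, so it is $O(h)$. By (b) and (c), $\langle h^2\rangle=\tilde O(\Gamma_t^{-2})=o(\langle d^2\rangle)$. Apply the Cauchy–Schwarz inequality to $\langle|d|h\rangle$.

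(e) Differentiate (A1) in $x$ at fixed $v$, and use $1/(v+v')=u-ud'/(v+v')$:
$$
\partial_xL_t=u\tau_t-u\int_0^t\!\!\int\frac{d'^2}{v+v'}\,\mu_{t'}(dz')\,dt'+O(w_t).
$$
For small $\gamma_0$ this gives $-\partial_xL_t\gtrsim\Gamma_t$. Lowering $p$ and $q$ equally lowers $x$ at fixed $v$. Therefore $M_t-L_t\gtrsim\Gamma_t(\min(p,q)-\eta)$, and (c) finishes the proof. ∎

Integrating (d) in (A1) yields
$$
L_t=\tau_t\,k(\cdot,G)+O(\Gamma_t)\quad\text{in }C^3(\Omega). \tag{A4}
$$

## Appendix B: The settled state

The next proposition allows small disturbances, so that it can also be used after a drought. We write $v_t^+=v(z_t^+)$.

**Proposition 3.** *Consider a sequence of solutions starting from $\mu_0$, the $j$th being regular up to a time $\bar t_j\to\infty$. The solutions may coincide. Take all limits as $j,t\to\infty$ with $t\le\bar t_j$. Assume that $w_t=o(\Gamma_t)$ and $\log Z_t\ge-o(\Gamma_t)$.*

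*(a) If $\tau_t\ge0$ and $\limsup m_t<1$, then $\limsup v_t^+\le\lambda$.*

*(b) If $\langle d\rangle_t>0$ throughout, then $\mu_t\to\delta_G$. Moreover $X_t/\Gamma_t\to X_*$, where*
$$
X_*[\phi]=\beta\phi(G)+g\phi'(G)-\alpha\phi(H). \tag{B1}
$$
*The constants $\beta>\alpha>0$ and $g>0$ depend only on $\eta$ and $\lambda$. The functions $L_t/\Gamma_t$ converge in $C^2$ to $\ell_*(z)=X_*[k(z,\cdot)]$, which vanishes at $G$ and $H$ and is negative elsewhere.*

### 1. Limit profiles

By Lemma 2(c), the hypothesis of (b) implies those of (a), because $d\le1-\lambda<0$ on $E_-$.

Take a sequence of solutions and times along which $z_t^+\to\bar z$ with $v(\bar z)>1$. Then $\tau_t=O(\Gamma_t)$, since otherwise (A4) would give $z_t^+={\rm ALLC}$. Along a subsequence,
$$
\tau_t/\Gamma_t\to\tau\ge0,\qquad L_t/\Gamma_t\to\ell\ \text{ in }C^2,\qquad \Gamma_t^{-1}\int_0^td^2\mu_{t'}\,dt'\to\varrho,
$$
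where $\varrho$ is a probability measure. By Lemma 2(d), $X_t/\Gamma_t\to X$, with
$$
X[\phi]=\tau\phi(G)+\int\hat\phi\,d\varrho,\qquad \ell(z)=X[k(z,\cdot)]. \tag{B2}
$$

By Lemma 2(b,c), the mass at any fixed distance from the two peaks is $o(\langle d^2\rangle)$. Hence $\varrho$ is carried by the limit points of the peaks. The function $\ell$ is strictly concave in $u$ on $E_\pm$.

Since $\limsup m_t<1$, a positive share of the population approaches $\bar z$. So $\ell$ attains its maximum $\bar M$ there. The assumption on $Z_t$ gives $\bar M\ge0$.

Finally, applying $X_t$ to both variables of the antisymmetric kernel $k$ gives zero. In the limit,
$$
X[\ell]=0. \tag{B3}
$$

### 2. Proof of Proposition 3(a)

Suppose that $\bar v=\limsup v_t^+>\lambda$. Take a limit profile with $v(\bar z)=\bar v$, and put $\bar x=x(\bar z)$. Then $\varrho$ is carried by $E_-\cup(E_+\cap\{v\le\bar v\})$.

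We have $\ell(G)<\bar M$ and $k(\bar z,G)<0$. So there is $\omega>0$ such that
$$
\Phi=\bar M-\ell+\omega\,k(\bar z,\cdot)
$$
vanishes at $G$. It also vanishes at $\bar z$. By (B2) and (B3),
$$
\int\hat\Phi\,d\varrho=X[\Phi]=(\tau+\omega)\bar M\ge0. \tag{B4}
$$

Since $d(\bar z)>0$, the computation in Lemma 2(a) shows that $k(\bar z,\cdot)$ is convex in $u$ on $E_+$. Thus $\Phi$ is strictly convex there. It is negative between its two zeros, positive outside them, and has nonzero slope at $G$. Hence $\hat\Phi<0$ on $E_+\cap\{v<\bar v\}$.

On $E_-$ we have $d<0$ and $\Phi\ge\omega(\bar x-x)/(\bar v+v)\ge0$. So $\hat\Phi\le0$ on the whole support of $\varrho$, with equality only where $x=\bar x$.

Equation (B4) now forces $\bar M=0$ and $x=\bar x$ on that support. In particular the support avoids $d=0$, and we may write
$$
X[\phi]=\tau'\phi(G)+\int(\phi/d)\,d\varrho
$$
for some constant $\tau'$. From $0=\ell(\bar z)=\tau'k(\bar z,G)$ we get $\tau'=0$. Therefore
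$$
\ell(z)=(x-\bar x)\,U(v),\qquad U(v)=\int\frac{\varrho(dz')}{d'\,(v+v')}.
$$

For $1<v<\lambda$, the points of $\Omega$ with that value of $v$ have $x$ on both sides of $\bar x$. Since $\ell\le0$, the function $U$ vanishes on $(1,\lambda)$. But $\partial_u^2U=-2\int(1+ud')^{-3}\varrho(dz')<0$, a contradiction. ∎

### 3. Proof of Proposition 3(b)

Part (a), Lemma 2(c) and $\langle d\rangle>0$ give $m_t\to0$ and $v_t^+\to\lambda$. Thus $\mu_t\to\delta_G$.

In every limit profile, $\bar z=G$, $\ell'(G)=0$, and $\varrho$ is carried by $E_-\cup\{G\}$. Lemma 2(e) gives $\tau>0$. By (B2) and (B3),
$$
0\le\tau\bar M=X[\bar M-\ell]=\int_{E_-}\frac{\bar M-\ell}{d}\,d\varrho\le0 .
$$
So $\bar M=0$, and any mass of $\varrho$ on $E_-$ lies where $\ell=0$.

Let $z_*$ be the maximizer of $\ell$ on $E_-$. Write $v_*=v(z_*)$ and $K_*=k(G,z_*)>0$. Then $X$ has the form (B1) with $z_*$ in place of $H$, where
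$$
g,\alpha\ge0,\qquad g+\alpha(\lambda-v_*)=1,\qquad \beta=\tau+\alpha .
$$
The condition $\ell(G)=0$ reads
$$
\frac{g\eta}{4\lambda}=\alpha K_* .
$$
Hence $g$ and $\alpha$ are both positive, and so $\ell(z_*)=0$.

On $E_-$ we have
$$
\ell(z)=\frac{x_G-x}{v+\lambda}\,\big[g\varphi(z)-\beta\big]-\alpha k(z,z_*),\qquad
\varphi=\frac1{v+\lambda}+\frac{\eta}{2(x_G-x)} .
$$
Thus $\beta=g\varphi(z_*)$. Differentiating along $E_-$ and eliminating $\alpha$ gives
$$
\frac{d\ell}{dv}(z_*)=\frac{g}{K_*(v_*+\lambda)^2}\left[\frac{\eta(1-\eta)(\lambda-v_*)^2}{16\lambda v_*}-K_*^2\right].
$$
This has the sign of $F(v_*)$. As $F$ is strictly decreasing, the first-order condition for a maximum on $E_-$ forces $z_*=H$.

The constants $g,\alpha,\beta$ are now determined, so all limit profiles agree. Lemma 2(c) gives $\ell_*<0$ away from $G$ and $H$. ∎

### 4. Proof of Theorem 1

Without a drought, $w_t=0$ and $J_t=\langle d\rangle_0$ by Lemma 1. If (7) fails, then $\tau_t\le0$, and Lemma 2(e) excludes convergence to $G$.

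If (7) holds, then $\langle d\rangle_t>0$ and $Z_t\gtrsim1$. Proposition 3(b) gives the convergence and, with Lemma 2(c), part (b).

*Part (a).* On $\{p\le1/2\}$ we have $|d|+h\gtrsim1$, so $m_t\lesssim\dot\Gamma_t$. Together with $\alpha>0$, this gives $\int_0^tm\asymp\Gamma_t$.

Put $y_t=v_t^+-\lambda$ and $N_t=\tau_t+\Gamma_t$. Then $y_t\to0$, and $N_t\asymp\Gamma_t$ is increasing. By Lemma 2,
$$
0<\langle d\rangle_t=(1-m_t)\,y_t+m_t\,d(z_t^-)+\tilde O(t^{-1/4}).
$$
Consequently
$$
y_t\ge-\tilde O(t^{-1/4}),\qquad |y_t|\lesssim\dot N_t+\tilde O(t^{-1/4}). \tag{B5}
$$
It follows that
$$
\langle d^2\,1_{p>1/2}\rangle_t\lesssim y_t^2+\tilde O(t^{-1/2})\le o(\dot N_t)+\tilde O(t^{-1/2}).
$$
The time integral of the left side is $(g+o(1))\Gamma_t$. Hence $\Gamma_t=\tilde O(\sqrt t)$.

*Part (c).* Put $\Psi_t=X_*[L_t]$. By (B1),
$$
\Psi_t=(\beta-\alpha)M_t+\alpha\,[M_t-L_t(H)]+gL_t'(G)-\beta\,[M_t-L_t(G)].
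$$
Here $M_t\ge-O(1)$. The derivative $L_t'(G)$ has the sign of $y_t$ and size $\asymp\Gamma_t|y_t|$.

By Lemma 2(c), some point with $p>1/2$ has $M_t-L_t=\tilde O(1)$, and therefore $h=\tilde O(1/\Gamma_t)$. Since $L_t$ has Lipschitz constant $O(\Gamma_t)$, we get $M_t-L_t(z_t^+)=\tilde O(1)$. So $M_t-L_t(G)\le\tilde O(1)+O(\Gamma_ty_t^2)$. With (B5), for large $t$,
$$
\Gamma_t|y_t|+M_t-L_t(H)\lesssim\Psi_t^++\tilde O(t^{1/4}), \tag{B6}
$$
where $\Psi_t^+=\max(\Psi_t,0)$.

Antisymmetry gives $\Psi_t=-X_t[\ell_*]$, so $\dot\Psi_t=\langle d\,|\ell_*|\rangle_t$. Where $d>0$ we have $|\ell_*|\lesssim d^2+h$ and $d\lesssim|y_t|+\Delta_t$. Using Lemma 2(c), and then (B5), we obtain
$$
\dot\Psi_t\lesssim|y_t|^3+\tilde O(t^{-3/4})\lesssim y_t^2\dot N_t+\tilde O(t^{-3/4}).
$$
Since $y_t\to0$, Eq. (B6) gives, for large $t$,
$$
\dot\Psi_t\le\frac{\dot N_t}{4N_t}\big[\Psi_t^++\tilde O(t^{1/4})\big]+\tilde O(t^{-3/4}).
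$$
Integrating with the factor $N_t^{-1/4}$ gives $\Psi_t^+=\tilde O(t^{1/4})$. Therefore
$$
|L_t'(G)|+M_t-L_t(H)=\tilde O(t^{1/4}), \tag{B7}
$$
which proves (c). ∎

Integrating the density over a neighbourhood of $H$ of radius $1/t$ also gives
$$
\log m_t\ge-\tilde O(t^{1/4}). \tag{B8}
$$

## Appendix C: Recovery

If a part of Theorem 2 were false, there would be a sequence of counterexamples with $t_0\to\infty$ and $D=o(\sqrt{t_0})$. It therefore suffices to prove each conclusion along a subsequence of any such sequence. In this appendix and the next, limits refer to that sequence.

*Proof of Theorem 2(a).* We may take $\gamma$ small. By Proposition 3(b),
$$
m_t+\|L_t/\Gamma_t-\ell_*\|_{C^2}<\gamma \tag{C1}
$$
at $t=t_0$. Let $\bar t$ be the first later time at which (C1) fails.

On $[t_0,\bar t]$ the population is close to $\delta_G$. After the drought we therefore have $\frac d{dt}\log n\gtrsim1-n$. Hence
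$$
w_t\le D+O(\log(1/\nu))=o(\Gamma_{t_0}),
$$
and the solution is regular up to $\bar t$.

For $\phi=I_0(\cdot,G)$, the conditions $\chi_1<0$ and $\chi_2<0$ say exactly that $\hat\phi(G)>0$ and $\hat\phi(H)>0$. The function $\phi_t=I_0(\cdot,\mu_t)$ is close to $\phi$ in $C^2$. So $\hat\phi_t\gtrsim1$ on fixed neighbourhoods of $G$ and $H$.

By (C1), the two peaks lie well inside these neighbourhoods. The mass outside them is $o(\langle d^2\rangle_t)$ by Lemma 2(b,c). Lemma 2(d) now gives
$$
\langle d\,\phi_t\rangle_t\ge\phi_t(G)\langle d\rangle_t .
$$
By (A2), $\dot J_t\ge(1-n)\phi_t(G)J_t$, and so
$$
J_t\ge J_0\,e^{-O(w_t)}>0 .
$$

Thus $\langle d\rangle_t>0$ and $\log Z_t\ge-o(\Gamma_t)$ up to $\bar t$. If $\bar t$ were finite along a subsequence, Proposition 3(b) would make the left side of (C1) tend to zero at $\bar t$. This is impossible, so eventually $\bar t=\infty$.

For each such solution $n\to1$, the deficit $w_t$ is bounded, and $J_t$ is bounded below by a positive constant. Proposition 3(b), applied to this one solution, gives $\mu_t\to\delta_G$. ∎

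## Appendix D: Outbreak and collapse

Put $\xi_t=\log[m_t/(1-m_t)]$. Its derivative is the difference between the mean fitnesses of the halves $\{p\le1/2\}$ and $\{p>1/2\}$.

Suppose that $L_t/\Gamma_t$ tends to a function whose maximum is attained exactly at two points $z^\pm\in E_\pm$. The conditional distributions on the two halves then concentrate at these points, so
$$
\dot\xi=(1-m)\,I_n(z^-,z^+)-m\,I_n(z^+,z^-)+o(1). \tag{D1}
$$

### 1. A large outbreak is irreversible

**Lemma 4.** *Assume (9). Along a sequence of solutions and times $t_*\to\infty$, let $L_{t_*}/\Gamma_{t_*}\to\ell_0$ in $C^2$, with $\Gamma_{t_*}\to\infty$. Suppose that $\partial_u^2\ell_0$ is positive horizontally and negative vertically. Suppose also that $\ell_0$ attains its maximum at both $z^-\in E_-$ and $z^+\in E_+$, with $x(z^+)>1/2$.*

*There is $\gamma_1>0$, depending on $\ell_0$, with the following property. If $m_{t_*}\ge1-\gamma_1$, then all sufficiently late members of the sequence satisfy $\mu_t\to\delta_{\rm ALLD}$ and $n\to0$.*

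*Proof.* The replete game also satisfies (9), so (9) holds at every $n$. Fix $z'\in E_-$, so that $r'\le0$. Since $C'=q'+r'C$, the payoff against $z'$ is a function $f(C)$, with
$$
f'(C)=(S-P)(1-C')+(R-T)C'+r'\big[(T-P)(1-C)+(R-S)C\big]<0 .
$$
Thus $I_n(\cdot,z')$ has negative partial derivatives and has the sign of $x'-x$.

Direct differentiation also gives
$$
\partial_p^2I_n=\frac{2r'C'}{(1-rr')^2}\,\big[f'(C)+\kappa C'\big].
$$
The bracket is negative if $\kappa\le0$. If $\kappa>0$, use $S-P\le-\kappa$ and $2C'-1\le2q'-1\le|r'|$. The bracket is then at most $|r'|\,[\kappa-(T-P)]$, which is nonpositive by (9).

So $I_n(\cdot,z')$ is decreasing and convex in $p$. Since $r=1-2u/[1-(\lambda-1)u]$ is concave in $u$, the function $I_n(\cdot,z')$ is also convex in $u$ on horizontal segments.

Rescale time by $t=t_*+\sigma\Gamma_{t_*}$. By the Arzelà–Ascoli theorem, along a subsequence $L_t/\Gamma_{t_*}\to\ell_\sigma$ in $C^2$, locally uniformly in $\sigma\ge0$.

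For $\sigma\le\sigma_0$, Eq. (D1) holds with an error that is as small as we please if $\sigma_0$ is small. Also $I_n(z^+,z^-)<0$ uniformly in $n$. For small $\gamma_1$ we thus have $\dot\xi\gtrsim1$ on this interval. By Laplace's method, at $\sigma=\sigma_0$,
$$
\max_{E_-}\ell_\sigma>\max_{E_+}\ell_\sigma,\qquad \partial_u^2\ell_\sigma>0\ \text{ horizontally}. \tag{D2}
$$

While (D2) holds, all maximizers of $\ell_\sigma$ lie on $E_-$. Each increment of $\ell_\sigma$ is then a positive mixture of functions $I_n(\cdot,z')$, with $z'$ among the maximizers at the intervening times. Consequently the horizontal curvature does not decrease, and $\ell_\sigma$ does not increase on $E_+$.

The maximum of $\ell_\sigma$ does not decrease either. To see this, let $z$ be its maximizer with the least $x$. At times $\sigma'\downarrow\sigma$, all maximizers have $x'\ge x-o(1)$. Hence $\ell_{\sigma'}(z)\ge\ell_\sigma(z)-o(\sigma'-\sigma)$, and the lower right Dini derivative of the maximum is nonnegative.

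Therefore (D2) holds for all $\sigma\ge\sigma_0$, and both partial derivatives of $\ell_\sigma$ tend uniformly to $-\infty$. For late members of the sequence there is thus a time at which
$$
\partial_pL_t,\ \partial_qL_t\le-\Gamma_{t_*}\quad\text{on }\Omega .
$$
These inequalities imply $\langle p+q-2\eta\rangle_t=O(1/\Gamma_{t_*})$. Both derivatives of $I_n(\cdot,\mu_t)$ are then negative and bounded away from zero. So the inequalities persist, and both derivatives of $L_t$ tend to $-\infty$.

Hence $\mu_t\to\delta_{\rm ALLD}$ and $\bar C_t\to\eta$, which gives $n\to0$. The argument applies to every subsequence. ∎

### 2. Proof of Theorem 2(b,c): early outbreaks

Let $t_0^{1/3}\le D=o(\sqrt{t_0})$ and put $t_1=t_0+2D$. On $[t_0,t_1]$ the solution is regular and $L_t/\Gamma_t\to\ell_*$ uniformly. Equation (D1) becomes
$$
\dot\xi=(1-m)(1-n)\chi_2-m\,I_n(G,H)+o(1). \tag{D3}
$$
Fix a small $\gamma>0$.

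If $\chi_2>0$, then $\dot\xi\gtrsim1$ during the drought as long as $m\le\gamma$. By (B8), $m$ reaches $\gamma$ within a time $\tilde O(t_0^{1/4})<D$.

If $\chi_2<0$, then $\xi$ falls by an amount of order $D$ during the drought. It rises by only $o(D)$ between the end of the drought and $t_1$. So $m$ does not reach $\gamma$ on $[t_0,t_1]$.

Suppose that $m$ does reach $\gamma$ on this interval. Then (b) holds, and $\chi_2\ge0$. Under (9) we have $I_n(G,H)<0$ for every $n$. Equation (D3) remains valid for any bounded further time, and it carries $m$ to $1-\gamma_1$ in bounded time. Lemma 4 gives (c).

### 3. Proof of Theorem 2(b,c): late outbreaks

It remains to treat the case $m<\gamma$ on $[t_0,t_1]$. Then $\chi_2\le0$, so $\chi_1>0$. On this interval the population is within $O(\gamma)+o(1)$ of $\delta_G$. By (B7), for small $\gamma$,
$$
\partial_qL_{t_1}(G)\ge(1-\nu)\chi_1D-O(\gamma D)-o(D)\gtrsim D .
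$$
Lemma 2(a) gives $\lambda-v_{t_1}^+\gtrsim D/\Gamma_{t_1}$. This greatly exceeds $\langle\Delta_{t_1}\rangle=\tilde O(t_0^{-1/4})$, so
$$
-J_{t_1}\gtrsim Z_{t_1}D/\Gamma_{t_1}. \tag{D4}
$$
Thus the drought has reversed the sign of $J$.

Let $t_2$ be the first time after $t_1$ at which
$$
m_t=\gamma,\qquad\text{or}\qquad J_t=J_{t_1}/2,\qquad\text{or}\qquad w_t=w_{t_1}+1 .
$$
On $[t_1,t_2]$ the solution is regular and $\langle d\rangle<0$. By Lemma 2(c), $v_t^+\le\lambda+O(\gamma)$, and hence $\bar C_t\ge x_G-O(\gamma)$. The resource has therefore been recovering since the end of the drought:
$$
1-n(t)\lesssim e^{-a(D+t-t_1)}
$$
for a constant $a>0$.

On a population supported by two peaks, the double integral in (A3) is nonnegative. Thus $\frac d{dt}\log Z_t\le o(1)$. By (A2) and (D4),
$$
|J_t-J_{t_1}|\lesssim Z_{t_1}e^{-aD}=o(|J_{t_1}|),\qquad w_t-w_{t_1}=o(1).
$$
So only the condition $m_t=\gamma$ can end the interval.

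On $[t_1,t_2]$ most of the population is near $z_t^+$, which stays away from TFT. Lemma 2(e) therefore gives $\tau_t>\gamma_0\Gamma_t\gtrsim\sqrt t$. But $\tau_t$ decreases on this interval. Hence $t_2<\infty$ and $m_{t_2}=\gamma$, which proves (b).

We now apply Proposition 3(a) on $[0,t_2]$. We have $\tau_t\ge0$ and $w_t=o(\Gamma_t)$ there. Before $t_0$, $\log Z_t$ is bounded below, and it changes by $O(D)$ on $[t_0,t_1]$. After $t_1$, Eq. (D4) gives
$$
\log Z_t\ge\log|J_{t_1}|-O(1)\ge-o(\Gamma_t).
$$
The proposition yields $v_{t_2}^+\le\lambda+o(1)$.

Also $0\le\tau_{t_2}\le\tau_{t_1}=O(\Gamma_{t_2})$. By (A4), along a subsequence $L_{t_2}/\Gamma_{t_2}\to\ell_0$ in $C^2$. Since $m_{t_2}=\gamma$, both peaks $z^\pm$ of $\ell_0$ are maximizers. Moreover $v(z^+)\le\lambda$, so Eq. (5) gives
$$
I_1(z^-,z^+)\ge0,\qquad I_1(z^+,z^-)<0 .
$$
For any bounded time after $t_2$ we still have $n=1-o(1)$. Equation (D1) therefore carries $m$ from $\gamma$ to $1-\gamma_1$ in bounded time. Under (9), Lemma 4 gives (c). ∎
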